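\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\CD}{\mathcal{D}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CK}{\mathcal{K}}
\newcommand{\CU}{\mathcal{U}}
\newcommand{\CV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\mathsf{e}}
\newcommand{\cm}{\mathfrak{m}}
\newcommand{\OO}{O_\Omega}
\newcommand{\ul}[1]{\underline{#1}}

\title{Sharp Orders of the Euler--Maruyama Scheme\\ under Optimal Coupling:
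Degenerate Noise with Constant\\ Bracket Ranks, and Consensus-Based Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Strong error estimates for consensus-based optimization (CBO) drive the algorithm and its
stochastic differential equation (SDE) by the same Brownian motion, which gives order $1/2$
in the step size $h$. We determine the best order over \emph{all} couplings, in the supremum
norm on paths, for the Euler--Maruyama scheme of a smooth SDE with degenerate noise. Let $r$
be the least length of Lie brackets of the diffusion fields needed to span the Milstein
correction fields. In a region where $r$ and the ranks of the brackets are constant, and up
to the exit from a compact subset, the optimal error for $2\le r<\infty$ lies between
$ch^{\beta_r}$ and $C_\varepsilon h^{\beta_r-\varepsilon}$, where
\[
 \beta_r=\frac12+\frac1{2^{r+1}-4}.
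\]
The orders are thus $3/4,\,7/12,\,15/28,\dots$. The order is $1/2$ if $r=\infty$ and at
least $1$ if $r=1$. Under global bracket and growth conditions no stopping is needed. For
anisotropic CBO with a Brownian motion shared by all particles and a generic smooth
objective on $\R^d$, the order near an affinely spanning initial configuration is $1/2$ for
$d=1$, $7/12$ for $d=2$, and $3/4$ for $d\ge3$.
\end{abstract}

{\small\noindent\textbf{Keywords:} Euler--Maruyama, optimal coupling, pathwise Wasserstein
distance, H\"ormander condition, Malliavin calculus, consensus-based optimization

\smallskip\noindent\textbf{AMS subject classifications:} 65C30, 60H35, 60H07, 49Q22, 90C26}

\section{Introduction}

When only the values of a nonconvex function $\CE:\R^d\to\R$ are available, a common way to
minimize it is to let a cloud of random particles search the space. Consensus-based
optimization (CBO) \cite{PTTM} is a method of this kind. Its update rule is the
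Euler--Maruyama discretization of an SDE, and much of its theory is proved in continuous
time and then transferred to the algorithm. It therefore matters how far apart the two are.

For a configuration $\mathbf x=(x^1,\dots,x^N)$ define the weights and the consensus point by
\[
 w_i=\frac{e^{-\alpha\CE(x^i)}}{\sum_{j}e^{-\alpha\CE(x^j)}},\qquad
 \cm(\mathbf x)=\sum_i w_ix^i .
\]
With parameters $\alpha,\lambda,\sigma>0$, step size $h$ and $t_k=kh$, the algorithm reads
\begin{equation}\label{eq:cbo}
 Y^i_{t_{k+1}}=Y^i_{t_k}-\lambda h\big(Y^i_{t_k}-\cm(Y_{t_k})\big)
 +\sigma\,\Sigma\big(Y^i_{t_k}-\cm(Y_{t_k})\big)\big(B^i_{t_{k+1}}-B^i_{t_k}\big).
\end{equation}
Here $\Sigma(y)=|y|\,\mathrm{Id}$ in the isotropic version \cite{PTTM} and
$\Sigma(y)=\mathrm{diag}(y)$ in the anisotropic version \cite{CJLZ}. The Brownian motions
$B^i$ are either independent or, as in the model of Ha, Jin and Kim \cite{HJK}, all equal.

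Bonandin, Riedl and Veneruso \cite{BRV} prove mean square convergence of \eqref{eq:cbo} with
independent noises to the global minimizer. The step size enters their pathwise estimate
\cite[Theorem~2.4]{BRV} with strong order $1/2$, and they remark that a Milstein
discretization would give order $1$. Their argument drives the discrete and the continuous
dynamics by the same Brownian motion. An optimizer, however, is not given a Brownian path.
It draws its own random numbers, and only the law of its trajectory matters. We are free to
choose the coupling, and may ask which order the unmodified scheme then has. With shared
noise there are $Nd$ unknowns and $d$ scalar noises, so the question has to be asked for
highly degenerate equations.

Consider, then, a general It\^o equation in $\R^n$ and its continuous Euler--Maruyama scheme,
\begin{align}
 dX_t&=V_0(X_t)\,dt+\sum_{a=1}^mV_a(X_t)\,dW^a_t,& X_0&=x_0,\label{eq:sde}\\
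 dY_t&=V_0(Y_{\ul t})\,dt+\sum_{a=1}^mV_a(Y_{\ul t})\,dB^a_t,& Y_0&=x_0,\label{eq:euler}
\end{align}
where $\ul t=h\lfloor t/h\rfloor$. Fix $T>0$. For a closed set $K$ let $T_K$ be the first
time at which $X$ or $Y$ leaves $K$, and put
\begin{equation}\label{eq:err}
 \err_{p,K}(h)=\inf\Big\|\sup_{t\le T\wedge T_K}|X_t-Y_t|\Big\|_{L^p}.
\end{equation}
The infimum runs over all joint laws of the two Brownian motions $W$ and $B$, with no
adaptedness requirement. For $K=\R^n$ this is the $p$-Wasserstein distance between the laws
of $X$ and $Y$ on $C([0,T],\R^n)$.

\subsection{Contributions and main result}

We show that one integer determines the order of \eqref{eq:err}. Write
$\nabla_ZZ'=(\partial Z')Z$ and $[Z,Z']=\nabla_ZZ'-\nabla_{Z'}Z$. The brackets of length $1$
are $V_1,\dots,V_m$. Those of length $j+1$ are the fields $[V_a,Z]$ with $1\le a\le m$ and
$Z$ of length $j$. Let $\CD_j(x)$ be the span at $x$ of the brackets of length at most $j$.
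The \emph{Milstein fields} are
\[
 G_{ab}=\nabla_{V_a}V_b,\qquad 1\le a,b\le m.
\]
The \emph{depth} at $x$ is the least $r\ge1$ such that $G_{ab}(x)\in\CD_r(x)$ for all $a,b$,
and $\infty$ if there is no such $r$. The drift does not enter these definitions. Set
\[
 \beta_1=1,\qquad \beta_r=\frac12+\frac1{2^{r+1}-4}\quad(2\le r<\infty).
\]

\begin{theorem}\label{thm:main}
Let $V_0,\dots,V_m$ be smooth on an open set $\CU\subset\R^n$. Suppose that the depth equals
$r\in\{1,2,\dots,\infty\}$ throughout $\CU$, and that $\dim\CD_j$ is constant on $\CU$ for
each finite $j\le r$. Let $K\subset\CU$ be compact with $x_0$ in its interior, let
$1\le p<\infty$, and let $\varepsilon>0$. There are $c,C>0$ such that, for all small $h$,
\begin{align*}
 c\,h^{\beta_r}\le\err_{p,K}(h)&\le C\,h^{\beta_r-\varepsilon}&&\text{if }2\le r<\infty,\\
 c\,h^{1/2+\varepsilon}\le\err_{p,K}(h)&\le C\,h^{1/2}&&\text{if }r=\infty,\\
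 \err_{p,K}(h)&\le C\,h^{1-\varepsilon}&&\text{if }r=1.
\end{align*}
\end{theorem}

\begin{corollary}\label{cor:cbo}
Let $\CE$ be smooth. Fix $\alpha,\lambda,\sigma>0$, and start \eqref{eq:cbo} and its
$N$-particle SDE at distinct points $x^1,\dots,x^N$ that affinely span $\R^d$. Unless the
values, gradients and Hessians of $\CE$ at these points lie in a certain Lebesgue null set,
the following holds for $1\le p<\infty$ and every sufficiently small compact neighborhood
$K$ of the initial configuration.
\begin{enumerate}[label=(\roman*)]
\item With independent noises, isotropic or anisotropic,
$\err_{p,K}(h)\le C_\varepsilon h^{1-\varepsilon}$ for every $\varepsilon>0$.
\item With shared anisotropic noise,
\[
 \lim_{h\to0}\frac{\log\err_{p,K}(h)}{\log h}=
 \begin{cases}1/2,&d=1,\\ 7/12,&d=2,\\ 3/4,&d\ge3.\end{cases}
\]
\end{enumerate}
\end{corollary}

The main content of Theorem~\ref{thm:main} is the range $r\ge2$. The case $r=1$, which
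includes elliptic equations, comes out of the same proof and is stated for completeness.
Theorems~\ref{thm:upper} and~\ref{thm:lower} below also cover $K=\R^n$.
Corollary~\ref{cor:cbo} concerns the discretization error at fixed $N$ and $\alpha$, and
makes no statement about the distance to the minimizer.

The closest earlier results are the following.
\begin{itemize}
\item If the Brownian path is prescribed, a method that uses only its increments cannot in
general exceed order $1/2$, by Clark and Cameron \cite{CC}.
\item Alfonsi, Jourdain and Kohatsu-Higa \cite{AJK1} studied the pathwise Wasserstein
distance for the Euler scheme and proved the bound $h^{2/3-\varepsilon}$ for scalar
uniformly elliptic equations. Cl\'ement and Gloter \cite{CG} obtained $h\log(1/h)$ for
scalar equations with linear diffusion coefficient, using the construction of Koml\'os,
Major and Tusn\'ady \cite{KMT}. Fixed-time marginals of multidimensional elliptic equations
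are treated in \cite{AJK2}.
\item Cruzeiro, Malliavin and Thalmaier \cite{CMT}, Davie \cite{Davie}, and Flint and Lyons
\cite{FL} reach order $1$, or almost $1$, by coupling. They change the scheme by adding
second-order terms, whereas we keep \eqref{eq:euler} as it is.
\item For the Euler scheme with degenerate noise, an example of Davie, worked out in
\cite[Example~1.7]{FL}, shows that it can happen that no coupling improves on order $1/2$.
That example has infinite depth. We know of no earlier identification of an order strictly
between $1/2$ and $1$ for this problem with smooth coefficients.
\end{itemize}
Our proofs borrow three classical ideas. Oscillating controls produce motion along Lie
brackets \cite{Liu}. Brackets can be read off from quadratic covariations, as in
probabilistic proofs of H\"ormander's theorem \cite[Section~2.3]{Nualart}. Finally, a path
can be resolved dyadically, as in \cite{KMT} and in L\'evy's construction of stochastic area
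from triangles.

\subsection{Organization}
Section~\ref{sec:discussion} states the upper and the lower bound separately and derives
Theorem~\ref{thm:main} and Corollary~\ref{cor:cbo} from them. The two bounds are proved in
Sections~\ref{sec:upper} and~\ref{sec:lower}. The appendix records the standard results
that we use.

\subsection{Notation}
Repeated indices $a,b\in\{1,\dots,m\}$ and $\mu,\nu\in\{1,\dots,m\}^2$ are summed, and
$G_{(a,b)}=G_{ab}$. Note that $[V_a,V_b]=G_{ab}-G_{ba}$. A \emph{dyadic length} is a number
$s=2^ih$ with an integer $i\ge0$. A \emph{dyadic interval} is an interval $[js,(j+1)s]$ with
an integer $j\ge0$. An interval $I$ has endpoints $I^-<I^+$, and
$\Delta_IW=W_{I^+}-W_{I^-}$. We write $\Delta_k$ if $I=[t_k,t_{k+1}]$, and
\[
 \WW^{ab}_k=\int_{t_k}^{t_{k+1}}(W^a_\tau-W^a_{t_k})\,dW^b_\tau .
\]
A function is \emph{tame} if it is smooth and it and all its derivatives grow at most
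polynomially. The filtration of $W$ is $(\CF_t)$. We write $D$ for the Malliavin derivative,
$D_uF=\int D_\tau F\cdot u_\tau\,d\tau$ for the derivative along an $\R^m$-valued process
$u$, $D^*$ for the Skorokhod integral, and $\|\cdot\|_{k,p}$ for the Malliavin--Sobolev
norms. The symbols $\lesssim$ and $\asymp$ hide constants independent of $h$.

\section{Discussion of the main result}\label{sec:discussion}

\subsection{Assumptions}

The upper bound uses a global assumption and the lower bound a local one.

\begin{assumption}[$1\le r<\infty$]\label{ass:upper}
The fields $V_0,\dots,V_m$ and $G_{ab}$ are smooth on $\R^n$, with bounded derivatives of
every order $\ge1$. Each $G_{ab}$ is a linear combination, with tame coefficients, of the
brackets of length at most $r$.
\end{assumption}

\begin{assumption}[$2\le r<\infty$]\label{ass:lower}
In a neighborhood of $x_0$ the fields $V_0,\dots,V_m$ are smooth, $\dim\CD_1$ is constant,
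and there is a smooth one-form $e$ that vanishes on $\CD_{r-1}$ and satisfies
$e(G_{ab})(x_0)\ne0$ for some $a,b$.
\end{assumption}

\begin{remark}[Discussion of the assumptions]\label{rem:ass}
Assumption~\ref{ass:upper} contains no rank condition. It holds if the coefficients and all
their derivatives are bounded and $H=\sum_ZZZ^\top$ is uniformly positive definite, the sum
being over brackets of length at most $r$. Indeed,
$G_{ab}=\sum_Z(Z^\top H^{-1}G_{ab})Z$. This is the uniform strong H\"ormander condition of
step $r$.

For every $r\ge2$, both assumptions hold on $\R^{r+1}$ for $V_0=0$ and
\[
 V_1=\partial_1+x_1\partial_{r+1},\qquad
 V_2=\partial_2+x_1\partial_3+\sum_{j=3}^rx_j\partial_{j+1}.
\]
Here $\CD_j$ is spanned by $V_1,V_2,\partial_3,\dots,\partial_{j+1}$, and
$G_{11}=\partial_{r+1}$. They also hold with $r=2$ for the Clark--Cameron system
$(W^1,W^2,\int W^1dW^2)$.
\end{remark}

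\subsection{Proof of the main result Theorem~\ref{thm:main}}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass:upper}, for all $1\le p<\infty$ and $\varepsilon>0$ there is $C$
such that $\err_{p,\R^n}(h)\le Ch^{\beta_r-\varepsilon}$ for all small $h$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{ass:lower}, for every closed neighborhood $K$ of $x_0$ there is $c>0$
such that, for all small $h$ and every coupling of $W$ and $B$,
\[
 \PP\Big(\sup_{t\le T\wedge T_K}|X_t-Y_t|\ge c\,h^{\beta_r}\Big)\ge\frac13 .
\]
\end{theorem}

\begin{remark}
By Remark~\ref{rem:ass}, each $\beta_r$ with $r\ge2$ is the exact pathwise Wasserstein order
of an equation with affine coefficients. The order for the Clark--Cameron system is $3/4$.
\end{remark}

\begin{remark}[Where the exponent comes from]
This informal computation may guide the reader. On an interval of length $\ell$ the Euler
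scheme commits an error of size $\sqrt{h\ell}$ along the Milstein fields. To move along
$[V_a,Z]$ during this interval without a larger detour, one oscillates along $Z$ on the time
scale $\ell^2$, in step with $W^a$. Reaching depth $r$ therefore requires oscillations on
the scale $\ell^q$, where $q=2^{r-1}$. The resulting perturbation of the noise has
Cameron--Martin norm $\sqrt h\,\ell^{1-q}$, and the perturbed noise can remain Brownian only
if this is bounded. For $r\ge2$ this gives $\ell=h^{1/(2q-2)}$ and
$\sqrt{h\ell}=h^{\beta_r}$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Lower bounds.} Let $2\le r<\infty$. Some covector at $x_0$ vanishes on
$\CD_{r-1}(x_0)$ but not on all $G_{ab}(x_0)$. Since $\CD_{r-1}$ is a smooth subbundle, the
covector extends to a form as in Assumption~\ref{ass:lower}, and Theorem~\ref{thm:lower}
applies. If $r=\infty$, the same is true for every finite $r'\ge2$ in place of $r$, and
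$\beta_{r'}\to1/2$.

\emph{Upper bounds.} Until $T_K$ the processes are unaffected if we change the fields
outside $K$ or add noise fields that vanish on $K$. Take $\chi\in C_c^\infty(\CU)$ equal to
$1$ on an open set $\CU'\supset K$, and replace each $V_a$, including $V_0$, by $\chi V_a$.
For $r=\infty$ use $B=W$ and Lemma~\ref{lem:strong}.

For finite $r$, constant rank shows that $G_{ab}$ is a combination of brackets of length at
most $r$ with coefficients smooth on $\CU$. The new Milstein fields are
$\tilde G_{ab}=\chi^2G_{ab}+(V_a\chi)\chi V_b$. So Assumption~\ref{ass:upper} holds if
$r=1$.

If $r\ge2$, take $\psi$ with $\psi=0$ on $K$ and $1-\psi\in C_c^\infty(\CU')$, and add the
noise fields $\psi\partial_1,\dots,\psi\partial_n$. Any field of the form $\psi Z$ is a
combination of these. The identities
\begin{gather*}
 \tilde G_{ab}=(1-\psi)G_{ab}+\psi\tilde G_{ab},\qquad
 \nabla_{\psi\partial_i}Z=\psi\,\partial_iZ,\\
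 \nabla_{\chi V_a}(\psi\partial_i)=[\chi V_a,\psi\partial_i]+\psi\,\partial_i(\chi V_a)
\end{gather*}
show that the enlarged system satisfies Assumption~\ref{ass:upper}. In both cases
Theorem~\ref{thm:upper} concludes the proof.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:cbo}}

Put $y^i=x^i-\cm(\mathbf x)$. Each coordinate of $\cm$ is a nonconstant analytic function of
the values $\CE(x^i)$. Outside a null set of values we therefore have $y^i_j\ne0$ for all
$i,j$. With independent noises the SDE is then smooth and elliptic near $\mathbf x$. Its
depth is $1$, which proves (i).

With shared anisotropic noise the diffusion fields are $\sigma S_j$, $1\le j\le d$, where
$S_j=\sum_iy^i_j\,\partial/\partial x^i_j$. Let $E_j=\sum_i\partial/\partial x^i_j$. The $2d$
fields $S_j,E_j$ are linearly independent near $\mathbf x$. Since
$\partial\cm_j/\partial x^i_l=w_i(\delta_{lj}-\alpha y^i_j\partial_l\CE(x^i))$ and
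$\sum_iw_iy^i=0$,
\[
 M_{lj}:=S_l\cm_j=-\alpha\sum_iw_i\,y^i_l\,y^i_j\,\partial_l\CE(x^i).
\]
With no summation over $l$ and $j$,
\[
 \nabla_{S_l}S_j=\delta_{lj}S_j-M_{lj}E_j,\qquad [S_l,S_j]=M_{jl}E_l-M_{lj}E_j,\qquad
 [S_l,E_j]=(E_j\cm_l-\delta_{lj})E_l .
\]
Hence all brackets and all Milstein fields lie in
$\mathcal S=\mathrm{span}\{S_j,E_j:1\le j\le d\}$. The vectors $y^i$ span $\R^d$ and have
nonzero entries, so the linear map from the gradients $(\nabla\CE(x^i))_i$ to the matrix $M$
is onto. Any nonzero polynomial in $M$ is therefore nonzero for almost all gradients. The
conditions imposed below are open, so they persist near $\mathbf x$.

If $d=1$, every $\CD_j$ is spanned by $S_1$. When $M_{11}\ne0$ the depth is $\infty$.

If $d\ge3$, the determinant of $[S_1,S_2],[S_2,S_3],[S_3,S_1]$ in the basis $E_1,E_2,E_3$ is
$M_{21}M_{32}M_{13}-M_{12}M_{23}M_{31}$. When this number and all $M_{1j}$ are nonzero,
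$\CD_2=\mathcal S\ne\CD_1$ and the depth is $2$.

If $d=2$, suppose $M_{12}M_{21}\ne0$. Then $\CD_2$ has dimension $3$ and does not contain
$\nabla_{S_1}S_2=-M_{12}E_2$. Let $R=[S_1,S_2]$. The $E_2$-component of $[S_1,R]$ is
$-S_1M_{12}$, and its $E_1$-component does not involve $\partial_1^2\CE$. The determinant of
$R,[S_1,R]$ in the basis $E_1,E_2$ is thus an affine function of $\partial_1^2\CE(x^1)$ with
slope $\alpha M_{21}w_1(y^1_1)^2y^1_2\ne0$. For almost all Hessians it is nonzero. Then
$\CD_3=\mathcal S$ and the depth is $3$.

In each case Theorem~\ref{thm:main} applies, with $\beta_2=3/4$ and $\beta_3=7/12$. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

We join the Euler scheme to the Milstein scheme by a curve of schemes. The velocity of this
curve has size $\sqrt h$, but many other velocities induce the same curve of laws.
Lemma~\ref{lem:symmetry} gives a way to pass between them. Used with the controls of
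Lemma~\ref{lem:control} on finitely many time scales, it produces a velocity of size
$h^{\beta_r-\varepsilon}$. Lemma~\ref{lem:transport} then yields a coupling.

Put $q=2^{r-1}$ and $v^{(a,b)}_\tau=(W^a_\tau-W^a_{\ul\tau})\mathbf e_b$, where
$\mathbf e_1,\dots,\mathbf e_m$ is the standard basis of $\R^m$. For $\theta\in[0,1]$ let
$X^\theta_0=x_0$ and, for $t\in[t_k,t_{k+1}]$,
\begin{equation}\label{eq:theta}
 X^\theta_t=X^\theta_{t_k}+V_0\,(t-t_k)+V_a\,(W^a_t-W^a_{t_k})
 +\theta\,G_\nu\int_{t_k}^tv^\nu_\tau\cdot dW_\tau ,
\end{equation}
with all fields evaluated at $X^\theta_{t_k}$. We run the scheme on $[0,T+1]$ and use only
dyadic intervals of length at most $1$ that meet $[0,T]$.

In this section $F=O(\gamma)$ means that $\|F\|_{k,p}\le C_{k,p}\gamma$ for all $k$ and $p$,
uniformly in $h$, $\theta$, and all times and intervals involved. By
Lemma~\ref{lem:malliavin} such bounds multiply, are preserved by conditioning on $\CF_t$,
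and obey two further rules.
\begin{enumerate}[label=(R\arabic*)]
\item\label{R1} A sum of $M$ martingale differences, each $O(\gamma)$, is
$O(\gamma\sqrt M)$.
\item\label{R2} If $u_\tau=O(\gamma)$ and $u$ vanishes outside $I$, then
$D^*(u)=O(\gamma\sqrt{|I|})$. The process $u$ need not be adapted.
\end{enumerate}

Let $J_{t,k}$ be the Jacobian of $X^\theta_t$ with respect to $X^\theta_{t_k}$. Put
$J_t=J_{t,0}$ and $A_k=J_{t_{k+1},k}-\mathrm{Id}$. These Jacobians can be singular, so we use
the approximate inverses
\[
 Q_k=P_0\cdots P_{k-1},\qquad P_k=\sum_{i=0}^9(-A_k)^i .
\]
For $\tau\in[t_k,t_{k+1})$, a tame field $Z$ and an $\R^m$-valued process $u$, define
\[
 \hat Z_\tau=Q_kZ(X^\theta_{t_k}),\qquad
 \phi^b_\tau=Q_{k+1}D^b_\tau X^\theta_{t_{k+1}},\qquad
 \Phi(u)=\int\phi^b_\tau u^b_\tau\,d\tau .
\]

\begin{lemma}\label{lem:basic}
\begin{enumerate}[label=(\alph*)]
\item The variables $X^\theta_t$, $J_{t,k}$, $Q_k$, $D_\tau X^\theta_t$ are $O(1)$, and
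$J_{t,k}=J_tQ_k+O(h^4)$.
\item For tame $Z$ and grid times $t<t'$,
\[
 \hat Z_{t'}-\hat Z_t=\widehat{[V_a,Z]}_t\,(W^a_{t'}-W^a_t)+O(t'-t).
\]
\item $\phi^b_\tau=\hat V_{b,\tau}+\xi^{b\mu}_\tau\hat G_{\mu,\tau}+O(h)$, with scalars
$\xi^{b\mu}_\tau=O(\sqrt h)$ that are centered given $\CF_{\ul\tau}$.
\item If $R_\tau=O(\gamma)$ is adapted and constant on each time step, and $I$ has its
endpoints on the grid, then $\int_IR_\tau v^\nu_\tau\,d\tau=O(\gamma h\sqrt{|I|})$.
\end{enumerate}
The bounds in (a) and (c) persist under differentiation with respect to $x_0$.
\end{lemma}

\begin{proof}
(a) The scheme, its derivatives in the starting point, and the products $P_l\cdots P_k$ all
satisfy recursions of one type. Each increment is a finite sum of $\CF_{t_k}$-measurable
coefficients times polynomials $\pi_k$ in $h,\Delta_kW,\WW_k$, with $\pi_k=O(\sqrt h)$ and
$|\E\pi_k|\lesssim h$. For the scheme the coefficients are Lipschitz. For the other
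quantities they are affine in the unknown, with bounded linear part and a constant part
controlled by lower-order derivatives. Malliavin differentiation gives affine recursions of
the same kind, plus terms in which a derivative falls on $\pi_k$. These terms have norm
$\lesssim\sqrt h$ and disjoint supports for different $k$, so their sum is bounded.
Burkholder's inequality in Hilbert space, Gr\"onwall's lemma and induction on the order of
differentiation give the bounds $O(1)$ for these quantities. For
$\tau\in(t_k,t_{k+1})$ and $\tau<t\le t_{k+1}$,
\begin{equation}\label{eq:onestep}
 D^b_\tau X^\theta_t=V_b+\theta G_{ab}(W^a_\tau-W^a_{t_k})+\theta G_{ba}(W^a_t-W^a_\tau),
\end{equation}
and for later $t$ we have $D_\tau X^\theta_t=J_{t,k+1}D_\tau X^\theta_{t_{k+1}}$. This gives
$D_\tau X^\theta_t=O(1)$. Since $(\mathrm{Id}+A_l)P_l=\mathrm{Id}-A_l^{10}$, telescoping
yields
\[
 J_{t_k}Q_k-\mathrm{Id}=-\sum_{l<k}J_{t_k,l+1}A_l^{10}P_{l+1}\cdots P_{k-1}=O(h^4).
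\]
Multiply on the left by $J_{t,k}$.

(b) We have $Q_{k+1}=Q_k(\mathrm{Id}-\partial V_a\,\Delta_kW^a)+O(h)$, so Taylor's formula
proves the claim for one step. Summing with \ref{R1} gives
$\hat Z_{t'}-\hat Z_t=O(\sqrt{t'-t})$. Apply this to $[V_a,Z]$ and use \ref{R1} once more.

(c) Multiply \eqref{eq:onestep} at $t=t_{k+1}$ by the expansion of $Q_{k+1}$, and use
$(\partial V_a)V_b=G_{ba}$.

(d) The integrals over single steps are martingale differences of size $O(\gamma h^{3/2})$.

Finally, differentiation in $x_0$ acts only on the factors of size $O(1)$ in the remainders
above, and not on the Brownian increments.
\end{proof}

By (a), $D^b_\tau X^\theta_t=J_t\phi^b_\tau+O(h^4)$ for $\tau<\ul t$. Hence, if
$u_\tau=O(\eta)$ and $u$ vanishes outside a dyadic interval $I$,
\begin{equation}\label{eq:effect}
 D_uX^\theta_t=
 \begin{cases}
 0,&t\le I^-,\\
 J_t\Phi(u\one_{[0,\ul t]})+O(h\eta),&t\in I,\\
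 J_t\Phi(u)+O(h^4\eta),&t\ge I^+.
 \end{cases}
\end{equation}
For a family $u=(u^\nu)$ of $\R^m$-valued processes define, componentwise in $\R^n$,
\[
 \CV[u]_t=D^*\big(\tau\mapsto J_t\hat G_{\nu,\tau}\,u^\nu_\tau\,\one_{\{\tau\le t\}}\big).
\]
This is linear in $u$. By \ref{R2}, $u_\tau=O(\eta)$ implies $\CV[u]_t=O(\eta)$.

\begin{lemma}\label{lem:velocity}
$\partial_\theta X^\theta_t=\CV[v]_t+O(h)$.
\end{lemma}

\begin{proof}
Differentiating \eqref{eq:theta} and using Lemma~\ref{lem:basic}(a) gives
\[
 \partial_\theta X^\theta_t
 =J_t\sum_{t_{k+1}\le t}Q_{k+1}G_\nu(X^\theta_{t_k})\WW^\nu_k+O(h).
\]
Replacing $Q_{k+1}$ by $Q_k$ changes the $k$th summand by $O(h^2)$ plus
$\CF_{t_k}$-measurable multiples of $\Delta_kW^a\,\WW^\nu_k$. These products are
$O(h^{3/2})$ and odd in the Brownian increments, hence centered. By \ref{R1} the total
change is $O(h)$. The product rule for $D^*$ now gives
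\[
 \partial_\theta X^\theta_t
 =\CV[v]_t+\int_0^t(D^b_\tau J_t)\,\hat G_{\nu,\tau}\,v^{\nu,b}_\tau\,d\tau+O(h).
\]
The part of the integral over $[\ul t,t]$ is $O(h^{3/2})$. For $\tau<\ul t$, differentiate
$D^b_\tau X^\theta_t=J_t\hat V_{b,\tau}+O(\sqrt h)$ in $x_0$ to obtain
\[
 D^b_\tau J_t=(\partial_{x_0}J_t)\hat V_{b,\tau}+J_t\,\partial_{x_0}\hat V_{b,\tau}
 +O(\sqrt h).
\]
The remainder contributes $O(h)$, because $v_\tau=O(\sqrt h)$. In the other two terms take
the factor depending on $t$ out of the integral and apply Lemma~\ref{lem:basic}(d).
\end{proof}

Let $\mathcal T=h^2\mathbb Z\cap[0,T]$ and $\mathbf X^\theta=(X^\theta_t)_{t\in\mathcal T}$.
For random vectors $R,R'$ in $(\R^n)^{\mathcal T}$ we write $R\equiv R'$ if
$\E[\nabla F(\mathbf X^\theta)\cdot(R-R')]=0$ for every $F\in C_c^\infty$.

\begin{lemma}\label{lem:symmetry}
For processes $u,U$ all of whose Malliavin--Sobolev norms are finite,
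\[
 D^*(u\,D_U\mathbf X^\theta)\equiv D^*(U\,D_u\mathbf X^\theta).
\]
\end{lemma}

\begin{proof}
By duality and the chain rule, pairing the left side with $\nabla F(\mathbf X^\theta)$ gives
\[
 \E\,\nabla^2F(\mathbf X^\theta)[D_u\mathbf X^\theta,D_U\mathbf X^\theta],
\]
which is symmetric in $u$ and $U$.
\end{proof}

The next lemma moves the path by a unit amount along a Milstein field, while keeping the
displacement bounded at all intermediate times.

\begin{lemma}\label{lem:control}
There is a constant $c_r\ge1$, with $c_1=1$, such that the following holds. For every dyadic
interval $I$ of length $\ell\le1$ with $\ell^q\ge c_rh$, and every $\nu$, there is a process
$U=U^\nu_I$ vanishing outside $I$ with
\[
 U_\tau=O(\ell^{-q}),\qquad \Phi(U\one_{[0,t]})=O(1)\ \text{ for all }t,\qquad
 \Phi(U)=\hat G_{\nu,I^-}+O(\sqrt\ell).
\]
\end{lemma}

\begin{proof}
Let $c_1=1$ and $c_{j+1}=8^{2^{j-1}}c_j$. We prove by induction on $j$ that, if $Z$ is a
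bracket of length $j$ and $\ell^{2^{j-1}}\ge c_jh$, there is an $\CF_{I^+}$-measurable
process $U$ vanishing outside $I$ with
\begin{equation}\label{eq:control}
\begin{aligned}
 U_\tau&=O(\ell^{-2^{j-1}}),&\qquad \Phi(U\one_{[0,t]})&=O(1),\\
 \Phi(U)&=\hat Z_{I^-}+O(\sqrt\ell),&\qquad
 \E[\Phi(U)\mid\CF_{I^-}]&=\hat Z_{I^-}+O(\ell).
\end{aligned}
\end{equation}
The lemma follows by combining these processes with the coefficients from
Assumption~\ref{ass:upper}, evaluated at $X^\theta_{I^-}$.

For $Z=V_b$ take $U=\ell^{-1}\mathbf e_b\one_I$ and use Lemma~\ref{lem:basic}(b) and (c).

Now let $Z'=[V_a,Z]$ with $Z$ of length $j$, and let $\ell^{2^j}\ge c_{j+1}h$. Let $s$ be
the dyadic length in $(\ell^2/2,\ell^2]$. Divide $I$ into cells $\Gamma$ of length $s$, and
each cell into consecutive quarters $\Gamma_1,\dots,\Gamma_4$. By the choice of $c_{j+1}$,
the induction hypothesis gives processes $U_{\Gamma_1}$ and $U_{\Gamma_3}$ for $Z$. Put
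\[
 \kappa_\Gamma=\frac4\ell\,\Delta_{\Gamma_2}W^a=O(1),\qquad
 U=\sum_\Gamma\kappa_\Gamma(U_{\Gamma_3}-U_{\Gamma_1}).
\]
Then $U_\tau=O(s^{-2^{j-1}})=O(\ell^{-2^j})$. By \eqref{eq:control} and
Lemma~\ref{lem:basic}(b), a complete cell contributes
\[
 \Psi_\Gamma=\kappa_\Gamma\big(\Phi(U_{\Gamma_3})-\Phi(U_{\Gamma_1})\big)
 =O(\sqrt s)=O(\ell).
\]
There are $\ell/s\le2/\ell$ cells, and an incomplete cell contributes $O(1)$. Hence
$\Phi(U\one_{[0,t]})=O(1)$.

The variable $\Phi(U_{\Gamma_1})$ is known at time $\Gamma_2^-$, so its product with
$\kappa_\Gamma$ is conditionally centered. In the other product, condition first on
$\CF_{\Gamma_3^-}$ and use the last property in \eqref{eq:control}. Then apply
Lemma~\ref{lem:basic}(b) on $\Gamma_2$. This gives
\[
 \E[\Psi_\Gamma\mid\CF_{\Gamma^-}]
 =\E[\kappa_\Gamma\hat Z_{\Gamma_2^+}\mid\CF_{\Gamma^-}]+O(s)
 =\frac s\ell\,\hat Z'_{\Gamma^-}+O(s).
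\]
Thus $\Phi(U)$ equals the average $\frac s\ell\sum_\Gamma\hat Z'_{\Gamma^-}$, plus a sum of
martingale differences, plus $O(\ell)$. The martingale sum is $O(\sqrt\ell)$ by \ref{R1}. By
Lemma~\ref{lem:basic}(b) the average is $\hat Z'_{I^-}+O(\sqrt\ell)$, and its conditional
expectation given $\CF_{I^-}$ is $\hat Z'_{I^-}+O(\ell)$. This proves \eqref{eq:control} for
$Z'$.
\end{proof}

Call a dyadic length $\ell\le1$ \emph{admissible} if $\ell^q\ge c_rh$. For such $\ell$ put
$\ell^\flat=\ell$ if $r=1$, and let $\ell^\flat$ be the dyadic length in
$(\ell^2/2,\ell^2]$ if $r\ge2$. In both cases
$h\le\ell^\flat\le\ell\lesssim\sqrt{\ell^\flat}$. A family $u=(u^\nu)$ is \emph{balanced at
scale $\ell$} if, for every dyadic $I$ of length $\ell$ and every grid time $t$,
\begin{equation}\label{eq:balanced}
 \Phi(u^\nu\one_{I\cap[0,t]})=O\big(h\sqrt{\ell^\flat}\big),\qquad
 \Phi(u^\nu\one_I)=\gamma^{\nu\mu}_I\hat G_{\mu,I^-}+O(h\ell^{3/2}),
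\end{equation}
with random scalars $\gamma_I^{\nu\mu}=O(h\ell)$. Sums and differences of two balanced
families are balanced. Let $\Pi_s$ replace a process by its time averages over the dyadic
intervals of length $s$.

\begin{lemma}\label{lem:balanced}
For dyadic $s$ we have $(\Pi_sv)_\tau=O(h/\sqrt s)$. If $\ell$ is admissible and
$s\le\ell^\flat$, then $v-\Pi_sv$ is balanced at scale $\ell$.
\end{lemma}

\begin{proof}
The first claim is Lemma~\ref{lem:basic}(d) with $R=1$. Let $u=v^\nu-\Pi_sv^\nu$, so that
$u_\tau=O(\sqrt h)$, and let $\Gamma$ be a dyadic interval of length $s$. For $R$ as in
Lemma~\ref{lem:basic}(d) and every grid time $t$,
\begin{equation}\label{eq:Ru}
 \int_{\Gamma\cap[0,t]}R_\tau u_\tau\,d\tau=O(\gamma h\sqrt s).
\end{equation}
Since $[V_a,V_b]=G_{ab}-G_{ba}$, parts (b) and (c) of that lemma give, for $\tau\in\Gamma$,
\[
 \phi^b_\tau=\hat V_{b,\Gamma^-}+\big(R^{b\mu}_\tau+\xi^{b\mu}_\tau\big)\hat G_{\mu,\Gamma^-}
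 +\tilde R^b_\tau+O(\sqrt{hs}).
\]
Here $R^{b\mu}=O(\sqrt s)$ and $\tilde R^b=O(s)$ are adapted and constant on each step.
Integrate against $u$ and use \eqref{eq:Ru}. We obtain
$\Phi(u\one_{\Gamma\cap[0,t]})=O(h\sqrt s)$. Over the whole of $\Gamma$ the first term drops
out, because $\int_\Gamma u=0$. Therefore
\[
 \Phi(u\one_\Gamma)=\gamma^\mu_\Gamma\hat G_{\mu,\Gamma^-}+O(hs^{3/2}),\qquad
 \gamma^\mu_\Gamma=O(hs).
\]
Sum over $\Gamma\subset I$ and use $\hat G_{\mu,\Gamma^-}=\hat G_{\mu,I^-}+O(\sqrt\ell)$.
\end{proof}

\begin{lemma}\label{lem:exchange}
Let $u$ be balanced at an admissible scale $\ell$, with $u_\tau=O(\eta)$ and
$\eta\lesssim\sqrt h$. There is a family $u'$ with $u'_\tau=O(h\ell^{1-q})$, balanced at
every admissible scale $\ell'\ge\ell$, such that
\[
 \CV[u]\equiv\CV[u']+R,\qquad
 R_t=O\big(\eta\sqrt\ell+h\sqrt{\ell^\flat}\,\ell^{1/2-q}\big).
\]
\end{lemma}

\begin{proof}
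Let $I$ range over the dyadic intervals of length $\ell$. Take $U^\nu_I$ from
Lemma~\ref{lem:control} and $\gamma_I^{\nu\mu}$ from \eqref{eq:balanced}, and set
$u'^{\mu}=\sum_I\gamma_I^{\nu\mu}U^\nu_I$. Then $u'_\tau=O(h\ell^{1-q})$. Let $I'$ be dyadic
of length $\ell'$. Lemma~\ref{lem:control} gives
$\Phi(u'^\mu\one_{I'\cap[0,t]})=O(h\ell')$ and
\[
 \Phi(u'^\mu\one_{I'})
 =\sum_{I\subset I'}\gamma_I^{\nu\mu}\big(\hat G_{\nu,I'^-}+O(\sqrt{\ell'})\big).
\]
So $u'$ is balanced at scale $\ell'$.

Fix $t$ and let $\tau\in I$. By \eqref{eq:effect}, Lemma~\ref{lem:control} and
$h\ell^{-q}\le1$, the difference
\[
 J_t\hat G_{\nu,\tau}\one_{\{\tau\le t\}}-D_{U^\nu_I}X^\theta_t
\]
is $O(\sqrt\ell)$ if $I$ lies before $t$, is $O(1)$ if $I$ contains $t$, and vanishes if $I$
lies after $t$. Multiply by $u^\nu_\tau$ and apply \ref{R2}, once to the union of the
intervals before $t$ and once to the interval containing $t$. This gives
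\[
 \CV[u]_t=\sum_ID^*\big(u^\nu\one_I\,D_{U^\nu_I}X^\theta_t\big)+O(\eta\sqrt\ell).
\]
Similarly, by \eqref{eq:effect} and \eqref{eq:balanced}, the difference
\[
 \gamma_I^{\nu\mu}J_t\hat G_{\mu,\tau}\one_{\{\tau\le t\}}-D_{u^\nu\one_I}X^\theta_t
\]
is $O(h\ell^{3/2})$, $O(h\sqrt{\ell^\flat})$ and $0$ in the same three cases. Multiplying by
$U^\nu_{I,\tau}=O(\ell^{-q})$ and applying \ref{R2} gives
\[
 \CV[u']_t=\sum_ID^*\big(U^\nu_I\,D_{u^\nu\one_I}X^\theta_t\big)
 +O\big(h\sqrt{\ell^\flat}\,\ell^{1/2-q}\big).
\]
The two sums are equivalent by Lemma~\ref{lem:symmetry}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\ell_0=h$ if $r=1$. If $r\ge2$, let $\ell_0$ be the least dyadic length with
$\ell_0^{2q-2}\ge c_rh$. It is admissible for small $h$, since $q\le2q-2$. Choose dyadic
lengths $\ell_0<\dots<\ell_L$ with $\ell_L\in(1/2,1]$ and
$\ell_{i+1}\le h^{-\varepsilon}\ell_i$, where $L$ is bounded in terms of $\varepsilon$ only.
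Write $v_i=\Pi_{\ell_i^\flat}v$ and define
\[
 u_0=v-v_0,\qquad u_{i+1}=u_i'+v_i-v_{i+1},
\]
where $u_i'$ comes from Lemma~\ref{lem:exchange} at scale $\ell_i$. Note that
$v_i-v_{i+1}=(v-v_{i+1})-(v-v_i)$. By Lemmas~\ref{lem:balanced} and~\ref{lem:exchange} and
induction, $u_i$ is balanced at scale $\ell_i$ and is $O(\eta_i)$, with
\[
 \eta_0=\sqrt h,\qquad
 \eta_{i+1}=h\ell_i^{1-q}+h\big/\sqrt{\ell_i^\flat}\lesssim\sqrt h .
\]
Adding the $L+1$ relations from Lemma~\ref{lem:exchange} gives
\[
 \CV[v]\equiv\CV[u_L'+v_L]+R,\qquad
 R_t=\sum_{i=0}^LO\Big(\eta_i\sqrt{\ell_i}+h\sqrt{\ell_i^\flat}\,\ell_i^{1/2-q}\Big).
\]
Since $\ell_L>1/2$, we have $\CV[u_L'+v_L]_t=O(h)$. If $r=1$, then
$\eta_{i+1}\asymp h/\sqrt{\ell_i}$, and each term of $R_t$ is $O(h^{1-\varepsilon})$. If
$r\ge2$, then $\eta_0\asymp h\ell_0^{1-q}$ and $\eta_{i+1}\asymp h\ell_i^{1-q}$. As
$3/2-q<0$, each term of $R_t$ is at most of order
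\[
 h^{1-\varepsilon}\ell_0^{3/2-q}\asymp h^{-\varepsilon}\sqrt{h\ell_0}
 \asymp h^{\beta_r-\varepsilon}.
\]
With Lemma~\ref{lem:velocity} we conclude that
$\partial_\theta\mathbf X^\theta\equiv R^\theta$, where
$R^\theta_t=O(h^{\beta_r-\varepsilon})$. The construction is measurable in $\theta$.

The set $\mathcal T$ has $\lesssim h^{-2}$ points, so
$\|\max_{t\in\mathcal T}|R^\theta_t|\|_{L^p}\lesssim h^{\beta_r-\varepsilon-2/p}$ for
$p\ge2$. Lemma~\ref{lem:transport} couples $\mathbf X^0$ and $\mathbf X^1$ within this
distance in the maximum norm. Sample the two driving Brownian motions from their conditional
laws given these vectors, and call them $B$ and $W$. The scheme $X^0$ driven by $B$ is $Y$,
and the scheme $X^1$ driven by $W$ is the Milstein scheme for $X$. By
Lemma~\ref{lem:strong}, replacing $X^1$ by $X$ and $\mathcal T$ by $[0,T]$ costs
$\lesssim h^{1-2/p}$. Since $\varepsilon$ is arbitrary and $p$ may be increased, the theorem
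follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

We integrate the form $e$ along the polygons through the grid values of $X$ and of $Y$. Over
a time $\ell$ the two integrals differ by a martingale of size $\sqrt{h\ell}$. If the paths
were very close, Stokes' theorem on dyadic triangles would make this difference much
smaller. The coupling is arbitrary, so martingale estimates can be used for each path only
in its own filtration.

Fix a closed ball $\mathcal B\subset K$ centered at $x_0$, near which
Assumption~\ref{ass:lower} holds. By constant rank, the pseudoinverse $V^\dagger$ of the
matrix $V=(V_1,\dots,V_m)$ is smooth there. Extend $V_0,V,V^\dagger,e$ from $\mathcal B$ to
smooth compactly supported objects. This does not change $X$ or $Y$ before it leaves
$\mathcal B$. All one-forms below are smooth and compactly supported.

A one-form $f$ has \emph{level $j$} if it vanishes on $\CD_j$ throughout $\mathcal B$. Put
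$f_a=df(V_a,\cdot)$. From
\[
 df(V_a,Z)=V_a\big(f(Z)\big)-Z\big(f(V_a)\big)-f([V_a,Z])
\]
we see that $f_a$ has level $j$ whenever $f$ has level $j+1$.

Let $q=2^{r-1}$, and let $\kappa\in(0,1)$ be a constant to be chosen at the end. Let $\ell$
be the largest dyadic length with $\ell^{q-1}\le\kappa\sqrt h$, and put
$\rho=\ell^{q-1/2}$. Then $\rho\le\kappa\sqrt{h\ell}$, and $\rho\asymp h^{\beta_r}$ for fixed
$\kappa$. For $0\le j\le r-1$ define
\[
 s_j=\ell^{2^{r-j}},\qquad \eta_j=\ell^q/\sqrt{s_j},\qquad \gamma_j=\rho/\sqrt{s_j}.
\]
Since $s_{j-1}=s_j^2$, we have
\begin{equation}\label{eq:rec}
 \eta_0=1,\qquad \eta_j=\eta_{j-1}\sqrt{s_j},\qquad \gamma_j=\gamma_{j-1}\sqrt{s_j},\qquad
 \eta_{r-1}\sqrt\ell=\gamma_{r-1}\ell=\rho .
\end{equation}
For $h$ small, depending on $\kappa$,
\begin{equation}\label{eq:ineq}
 h\le\ell\sqrt h/\kappa^2,\quad \max\{h,\ell\sqrt h\}\le\rho\le\sqrt h,\quad
 \eta_j+\rho\log(1/h)\le\gamma_j,\quad \sqrt h\le\eta_j\ \ (j\le r-2).
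\end{equation}

Fix any coupling. Let $\Omega$ be the event that, on $[0,\ell]$, both paths stay in
$\mathcal B$ and $\zeta=Y-X$ satisfies $|\zeta|\le\rho$. We write $F=\OO(\gamma)$ if
$\|F\one_\Omega\|_{L^p}\le C_p\gamma$ for all finite $p$. Once \eqref{eq:ineq} holds, the
constants below do not depend on $h$, $\kappa$ or the coupling.

Consider a family $(F_I)$ indexed by the dyadic intervals $I\subset[0,\ell]$ of one length
$s$. We say that it is \emph{in $\CK(\eta,\gamma)$} if
\[
 F_I=M_I+M'_I+\OO(\gamma s),\qquad \|M_I\|_{L^p}+\|M'_I\|_{L^p}\le C_p\,\eta\sqrt s
 \quad\text{for all finite }p.
\]
Here $M_I$ is $\CF_{I^+}$-measurable and centered given $\CF_{I^-}$, and $M'_I$ has the same
properties for the filtration of $B$. By Burkholder's inequality, summing such a family over
the dyadic intervals of a larger length gives again a family in $\CK(\eta,\gamma)$.

For a dyadic $I\subset[0,\ell]$ of length $s$ put
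\[
 z_I=(V^\dagger V)(X_{I^-})\Delta_IW,\qquad z'_I=(V^\dagger V)(Y_{I^-})\Delta_IB .
\]
These are martingale differences of size $\sqrt s$ for $W$ and for $B$, respectively. We have
\begin{equation}\label{eq:z}
 \Delta_IX=V(X_{I^-})z_I+\OO(s),\qquad \Delta_IY=V(Y_{I^-})z'_I+\OO(s),\qquad
 z_I-z'_I=\OO(\rho+s),
\end{equation}
where the last relation follows by applying $V^\dagger$ to the first two.

Let $\Lambda^f(x,y)$ be the integral of $f$ along the segment from $x$ to $y$, and set
\[
 L^f_I=\Lambda^f(Y_{I^-},Y_{I^+})-\Lambda^f(X_{I^-},X_{I^+}).
\]
The averages of $f$ over the two segments differ by $\OO(\rho)$, so
\begin{equation}\label{eq:L}
 L^f_I=f_{X_{I^-}}(\Delta_I\zeta)+\OO(\rho\sqrt s)=\OO(\rho).
\end{equation}
If $s\ge2h$, let $I_1,I_2$ be the halves of $I$ and put
$\Theta^f_I=L^f_{I_1}+L^f_{I_2}-L^f_I$. Writing $L^f_k$ for $L^f_{[t_k,t_{k+1}]}$, we have
\begin{equation}\label{eq:tele}
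 \sum_{[t_k,t_{k+1}]\subset I}L^f_k=L^f_I+\Xi^f_I,\qquad
 \Xi^f_I:=\sum_{I'\subset I\text{ dyadic},\ |I'|\ge2h}\Theta^f_{I'} .
\end{equation}

\begin{lemma}\label{lem:triangle}
For every one-form $f$ and every dyadic length $s\in[2h,\ell]$:
\begin{enumerate}[label=(\alph*)]
\item $\Theta^f_I=\frac12\big(z^a_{I_1}L^{f_a}_{I_2}-z'^a_{I_2}L^{f_a}_{I_1}\big)
+\OO(\rho s)$;
\item $\Theta^f$ is in $\CK(0,\rho/\sqrt s)$;
\item $\Theta^f$ is in $\CK(\sqrt s,\sqrt s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\omega_X$ be the mean of $df$, in barycentric coordinates, over the triangle with
vertices $X_{I^-},X_{I_2^-},X_{I^+}$. Define $\omega_Y$ likewise. By Stokes' theorem,
\begin{equation}\label{eq:stokes}
 2\Theta^f_I=\omega_Y(\Delta_{I_1}Y,\Delta_{I_2}Y)-\omega_X(\Delta_{I_1}X,\Delta_{I_2}X).
\end{equation}
Since $\omega_Y-\omega_X=\OO(\rho)$, the right side equals
\[
 \omega_X(\Delta_{I_1}X,\Delta_{I_2}\zeta)-\omega_X(\Delta_{I_2}Y,\Delta_{I_1}\zeta)
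 +\OO(\rho s).
\]
As $\rho\le\sqrt s$, all six vertices lie within $\OO(\sqrt s)$ of $X_{I^-}$. Freezing $df$
and $V$ at that point and using \eqref{eq:z} and \eqref{eq:L} gives (a). Part (b) follows
from (a) and \eqref{eq:L}.

For (c), the last term of \eqref{eq:stokes} equals
$df(V_a,V_b)(X_{I^-})\,\Delta_{I_1}W^a\Delta_{I_2}W^b+\OO(s^{3/2})$. Its main part is a
martingale difference of size $s$. The same holds for $Y$ with $B$.
\end{proof}

\begin{lemma}\label{lem:step}
If $f$ has level $1$, then $L^f_k=N_k-N'_k-N''_k+\OO(h^{3/2})$, where
\begin{gather*}
 N_k=\tfrac12f(G_{ab})(X_{t_k})\,(\Delta_kW^a\Delta_kW^b-h\delta_{ab}),\qquad
 N''_k=f(G_{ab})(X_{t_k})\,\WW^{ab}_k,\\
 N'_k=\tfrac12f(G_{ab})(Y_{t_k})\,(\Delta_kB^a\Delta_kB^b-h\delta_{ab}).
\end{gather*}
In particular $(L^f_k)$ is in $\CK(\sqrt h,\sqrt h)$. Moreover
$N_k-N'_k=\OO(\rho\sqrt h)$. If $f$ has level $2$, then $N_k=N''_k$ on $\Omega$.
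\end{lemma}

\begin{proof}
By Taylor's formula,
$\Lambda^f(x,x+y)=f_x(y)+\frac12(\nabla_yf)_x(y)$ up to an error bounded by $C|y|^3$.
Differentiating $f(V_b)=0$ along $V_a$ gives $(\nabla_{V_a}f)(V_b)=-f(G_{ab})$ in
$\mathcal B$. Now insert
\[
 \Delta_kY=hV_0+V_a\Delta_kB^a,\qquad
 \Delta_kX=hV_0+V_a\Delta_kW^a+G_{ab}\WW^{ab}_k+\OO(h^{3/2}).
\]
The values of $h\big(f(V_0)-\frac12f(G_{aa})\big)$ at $X_{t_k}$ and $Y_{t_k}$ differ by
$\OO(h\rho)$, and $\rho\le\sqrt h$. This proves the expansion.

Next, $f(G_{ab})\Delta_kW^a\Delta_kW^b=-(\nabla_{\Delta_kX}f)(\Delta_kX)+\OO(h^{3/2})$, and
likewise for $Y$. Since $\Delta_k\zeta=\OO(\rho)$ and $h\le\rho$, this bounds $N_k-N'_k$.
Finally, $f(G_{ab})$ is symmetric in $a,b$ at level $2$, and
$\WW^{ab}_k+\WW^{ba}_k=\Delta_kW^a\Delta_kW^b-h\delta_{ab}$.
\end{proof}

\begin{lemma}\label{lem:induction}
Let $f$ have level $j$, where $1\le j\le r-1$. For every dyadic length $s\le\ell$, the family
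$\Xi^f$ is in $\CK(\eta_j\wedge\sqrt s,\gamma_j)$.
\end{lemma}

\begin{proof}
We prove by induction on $j$, together with the lemma, that at every length $s\ge2h$
\begin{equation}\label{eq:claim}
 \Theta^f\ \text{ is in }\ \CK\big(\eta_{j-1}\sqrt s,\ \gamma_{j-1}\sqrt s+\rho\big).
\end{equation}

First we show that \eqref{eq:claim} implies the lemma at the same level. In the sum defining
$\Xi^f$, use \eqref{eq:claim} for the lengths $s'\le s_j$ and Lemma~\ref{lem:triangle}(b)
for the lengths $s'>s_j$. Summing geometric series, the first parameters add up to
\[
 \lesssim\eta_{j-1}\sqrt{s\wedge s_j}\le\eta_j\wedge\sqrt s .
\]
By \eqref{eq:rec} and \eqref{eq:ineq}, the second parameters add up to
\[
 \lesssim\gamma_{j-1}\sqrt{s_j}+\rho\log(1/h)+\rho/\sqrt{s_j}\lesssim\gamma_j .
\]

For $j=1$, \eqref{eq:claim} follows from Lemma~\ref{lem:triangle}(c), because
$\eta_0=1\le\gamma_0$. Now let $f$ have level $j+1\le r-1$, so that each $f_a$ has level
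$j$. The induction hypothesis, Lemma~\ref{lem:step}, \eqref{eq:tele} and
$\sqrt h\le\eta_j\le\gamma_j$ show that $L^{f_a}$ is in
$\CK(\eta_j\wedge\sqrt s,\gamma_j)$ at every length $s$. Insert its decomposition into
Lemma~\ref{lem:triangle}(a). Omitting the index $a$,
\[
 z_{I_1}L_{I_2}=z_{I_1}M_{I_2}+z'_{I_1}M'_{I_2}+(z_{I_1}-z'_{I_1})M'_{I_2}
 +\OO(\gamma_js^{3/2}).
\]
The first two terms are martingale differences for $W$ and for $B$, of size $\eta_js$. By
\eqref{eq:z} the third term is
\[
 \OO\big((\rho+s)\,(\eta_j\sqrt s\wedge s)\big)=\OO(\rho s+\gamma_js^{3/2}).
\]
The product $z'_{I_2}L_{I_1}$ is treated in the same way, with martingale differences
$z_{I_2}M_{I_1}$ and $z'_{I_2}M'_{I_1}$. This proves \eqref{eq:claim} at level $j+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The form $e$ has level $r-1$. Apply \eqref{eq:tele}, \eqref{eq:L},
Lemma~\ref{lem:induction} and \eqref{eq:rec} with $f=e$ and $I=[0,\ell]$ to get
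\[
 \sum_{t_k<\ell}L^e_k=\OO\big(\rho+\eta_{r-1}\sqrt\ell+\gamma_{r-1}\ell\big)=\OO(\rho).
\]
The remainders in Lemma~\ref{lem:step} add up to $\OO(\ell\sqrt h)=\OO(\rho)$.

If $r\ge3$, then $N_k=N''_k$ on $\Omega$, and we put $\mathcal N=\sum_{t_k<\ell}N'_k$. If
$r=2$, then $\ell\le\sqrt h$, so $\sum_{t_k<\ell}(N_k-N'_k)=\OO(\rho\ell/\sqrt h)=\OO(\rho)$,
and we put $\mathcal N=\sum_{t_k<\ell}N''_k$. In both cases
\begin{equation}\label{eq:small}
 \E\big[|\mathcal N|\one_\Omega\big]\le C\rho\le C\kappa\sqrt{h\ell},
\end{equation}
with $C$ independent of $\kappa$ and of the coupling.

The variable $\mathcal N$ depends on only one of the two Brownian motions, so its law does
not depend on the coupling. Freezing its coefficients at $x_0$ changes
$\mathcal N/\sqrt{h\ell}$ by $\lesssim\sqrt\ell$ in $L^2$. What remains is a normalized sum
of $\ell/h\to\infty$ independent copies of one centered variable. By the central limit
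theorem, $\mathcal N/\sqrt{h\ell}$ converges in law to a centered Gaussian variable
$\mathcal G$ of variance $\frac12\sum_{a,b}e(G_{ab})(x_0)^2>0$. With \eqref{eq:small} and
Markov's inequality, uniformly over couplings,
\[
 \limsup_{h\to0}\PP(\Omega)\le\PP\big(|\mathcal G|\le\sqrt\kappa\big)+C\sqrt\kappa .
\]
Choose $\kappa$ so that the right side is below $1/2$. The probability that $X$ or $Y$ leaves
$\mathcal B$ before time $\ell$ tends to zero. Hence, for small $h$ and with probability at
least $1/3$, both paths stay in $\mathcal B$ on $[0,\ell]$ and their distance there exceeds
$\rho\asymp h^{\beta_r}$.
\end{proof}

\section{Conclusion}

For smooth equations with degenerate noise, in regions of constant depth $r\ge2$ and
constant bracket ranks, the depth alone determines the pathwise order of the
Euler--Maruyama scheme under the best coupling. In such regions, recoupling improves on
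order $1/2$ exactly when the Milstein fields lie in the span of the brackets of the
diffusion fields. CBO with shared anisotropic noise realizes three different orders as the
dimension of the search space varies.

Two questions remain open. We do not determine the true factor between $h^{\beta_r}$ and
$h^{\beta_r-\varepsilon}$. We also do not determine the exact order for paths that cross
points where the ranks or the depth change. This is why Corollary~\ref{cor:cbo} is local.

\appendix
\section{Technical auxiliary results}

\begin{lemma}[Malliavin calculus, {\cite[Sections~1.2, 1.3, 1.5]{Nualart}}]
\label{lem:malliavin}
Let $k\ge0$ and $p\ge2$, and let all norms below be finite.
\begin{enumerate}[label=(\roman*)]
\item $\|FF'\|_{k,p}\le C\|F\|_{k,2p}\|F'\|_{k,2p}$ and
$\|\E[F\mid\CF_t]\|_{k,p}\le\|F\|_{k,p}$. A tame function maps a family bounded in all norms
$\|\cdot\|_{k,p}$ to another such family.
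\item $\E[FD^*(u)]=\E[D_uF]$ and $FD^*(u)=D^*(Fu)+D_uF$. On adapted processes $D^*$ is the
It\^o integral.
\item $\|D^*(u)\|_{k,p}\le C\big(\int\|u_\tau\|_{k+1,p}^2\,d\tau\big)^{1/2}$.
\item For martingale differences $F_i$ along deterministic times of $(\CF_t)$,
\[
 \Big\|\sum_iF_i\Big\|_{k,p}\le C\Big(\sum_i\|F_i\|_{k,p}^2\Big)^{1/2}.
\]
\end{enumerate}
\end{lemma}

Part (iii) is the continuity of the divergence combined with Minkowski's inequality. For
(iv), let $\mathcal L$ be the Ornstein--Uhlenbeck generator. Meyer's inequalities give
$\|F\|_{k,p}\asymp\|(1-\mathcal L)^{k/2}F\|_{L^p}$. The operator $(1-\mathcal L)^{k/2}$
commutes with conditioning on $\CF_t$, so Burkholder's inequality applies.

\begin{lemma}[Superposition principle, {\cite[Theorem~8.2.1]{AGS}}]\label{lem:transport}
Let $p>1$. Let $\mathbf X^\theta$ and $R^\theta$, $\theta\in[0,1]$, be jointly measurable
random vectors in a finite-dimensional normed space, with $\mathbf X^\theta$ continuous in
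$\theta$. Suppose that for every $F\in C_c^\infty$ the function $\E F(\mathbf X^\theta)$ is
absolutely continuous with derivative $\E[\nabla F(\mathbf X^\theta)\cdot R^\theta]$. Then
the laws of $\mathbf X^0$ and $\mathbf X^1$ have a coupling with
\[
 \E\|\mathbf X^1-\mathbf X^0\|^p\le\int_0^1\E\|R^\theta\|^p\,d\theta .
\]
\end{lemma}

Indeed, the laws solve the continuity equation with vector field
$\E[R^\theta\mid\mathbf X^\theta=\cdot\,]$. When the right side is finite, the cited theorem
represents them as the marginals of a random integral curve of this field. Its endpoints
satisfy the bound by Jensen's inequality.

\begin{lemma}[Classical strong estimates, {\cite[Chapter~10]{KP}}]\label{lem:strong}
Suppose that $V_0,\dots,V_m$ and the $G_{ab}$ have bounded derivatives of every order
$\ge1$, and let $p\ge2$. When driven by $W$, the Euler and Milstein schemes differ from $X$
by at most $Ch^{1/2}$ and $Ch$, respectively, in $L^p$ of the supremum norm on $[0,T]$. The
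moduli of continuity of $X$ and $Y$ at distance $h^2$ have $L^p$ norm at most $Ch^{1-2/p}$.
\end{lemma}

For $p>2$ the mean square proofs carry over with the Burkholder--Davis--Gundy inequality.
The last claim follows from that inequality by summing $p$th moments over intervals of
length $h^2$.

\end{document}
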